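# When Two-hop Detection Networks Are Already Robust: Sharp Thresholds for Resilient Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fully distributed detection scheme of Yuan and Ishii tolerates $f$ malicious nodes when any two nodes at distance two are joined by $2f+1$ two-hop paths. We ask how many such paths make the ordinary W-MSR algorithm succeed with no relaying or detection. For synchronous, incomplete, strongly connected networks and every $f\ge1$, we find the exact number. In undirected networks it is $2f+1$, under both the $f$-total and the $f$-local model. In directed networks it is $\lceil(3+\sqrt5)f/2\rceil$ under the $f$-total model and $3f$ under the $f$-local model. For the same class of digraphs, we determine the number of two-hop paths that forces $(r,s)$-robustness, for all $r\ge2$ and $s\ge1$. Finally, under the $f$-total model, MSR with two-hop relays succeeds on a rooted network meeting the detection condition exactly when the network has at least $2f+1$ roots.

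## 1 Introduction

A multi-agent system that computes by consensus can be misled by a few compromised agents. In broadcast networks these agents are usually modeled as *malicious*: they may send arbitrary values, but all their neighbors receive the same message. Two kinds of defense are common.

In the weighted mean subsequence reduced (W-MSR) algorithm, each node discards extreme values and averages the rest. It tolerates $f$ malicious nodes in total exactly when the graph is $(f+1,f+1)$-robust (LeBlanc et al., 2013). Robustness is a global property. High connectivity does not imply it, and deciding it is coNP-complete (Zhang et al., 2015). Known certificates use a minimum degree of about $n/2$ (see Usevitch and Panagou, 2020), algebraic connectivity (Saulnier et al., 2017), or special constructions (LeBlanc et al., 2013; Usevitch and Panagou, 2017; Lee and Panagou, 2025).

The second defense is to detect and remove the attackers. In Scheme 2 of Yuan and Ishii (2021), nodes relay their neighbors' values and check each other by majority vote. The detection condition is local: there must be $2f+1$ two-hop paths from $h$ to $i$ whenever $h$ is at distance two from $i$. One motivation for this approach is that it can ask less of the network than MSR does. For Scheme 2, the evidence given consists of complete graphs and examples with nodes that hear the whole network.

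Our objective is to compare the two conditions in general. *How many two-hop paths already force W-MSR to succeed?* Table 1 gives the answer.

**Table 1.** Least number of two-hop paths, per pair at distance two, that makes W-MSR succeed on every incomplete strongly connected network ($f\ge1$). Scheme 2 asks for $2f+1$ in all four cases.

| Malicious model | Undirected | Directed |
|---|---|---|
| $f$-total | $2f+1$ | $\lceil(3+\sqrt5)f/2\rceil$ |
| $f$-local | $2f+1$ | $3f$ |

Thus every connected incomplete undirected network that supports Scheme 2 also supports W-MSR. In directed networks, detection has a real advantage for $f\ge2$, and under the $f$-total model its extent is set by the square of the golden ratio. This constant comes from an exact threshold for $(r,s)$-robustness. We also show that, under the $f$-total model, this advantage disappears once MSR may itself relay values over two hops.

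The two-hop condition is known in graph theory as geodetic connectivity (Entringer et al., 1977; Plesník, 2004), and its consequences for degree and connectivity are classical. Yuan and Ishii (2024) derive a degree bound from a closely related detection condition. In undirected graphs these consequences suffice for consensus by flooding (Khan et al., 2019), but they give no guarantee for W-MSR. To our knowledge, the relation between geodetic connectivity and robustness has not been studied.

Section 2 sets up the problem. Sections 3 and 4 treat undirected and directed networks, and Section 5 treats MSR with two-hop relays. Examples and conclusions follow in Sections 6 and 7.

## 2 Preliminaries and Problem Setting

### 2.1 Graph Notions

Let $G=(V,E)$ be a loopless digraph with $n\ge2$ nodes. Node $i$ *hears* $j$ if $(j,i)\in E$, and $N_i$ is the set of these in-neighbors. An undirected graph is a symmetric digraph. The length of a shortest path from $j$ to $i$ is $d(j,i)$. A *root* is a node from which every node is reachable.

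**Definition 1.** The graph $G$ has property $H(\mu)$ if there are at least $\mu$ two-hop paths from $h$ to $i$ whenever $d(h,i)=2$. We write $\mathcal D_\mu$ for the class of incomplete strongly connected digraphs with $H(\mu)$, and $\mathcal U_\mu$ for its undirected members.

The detection condition of Scheme 2 is exactly $H(2f+1)$. Each node can check its own part of this condition from its two-hop neighborhood.

**Definition 2** (LeBlanc et al., 2013). For $S\subseteq V$, let $\mathcal X^r_S$ be the set of nodes of $S$ with at least $r$ in-neighbors outside $S$. The graph is *$(r,s)$-robust* if all disjoint nonempty sets $S_1,S_2$ satisfy
$$\mathcal X^r_{S_1}=S_1,\qquad \mathcal X^r_{S_2}=S_2,\qquad\text{or}\qquad |\mathcal X^r_{S_1}|+|\mathcal X^r_{S_2}|\ge s.$$
It is *$r$-robust* if it is $(r,1)$-robust.

The next fact is the standard basis of geodetic connectivity.

**Lemma 3.** Suppose that $G$ has $H(\mu)$ and $2\le d(z,u)<\infty$. Then $u$ has at least $\mu$ in-neighbors $w$ with $d(z,w)=d(z,u)-1$. If $G\in\mathcal D_\mu$, then every in-degree is at least $\mu$.

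**Proof:** Let $h$ be the node two steps before $u$ on a shortest path from $z$. Then $d(h,u)=2$, and the middle nodes of the two-hop paths from $h$ to $u$ are as required.

If $G\in\mathcal D_\mu$, some pair is at distance two, so $n\ge\mu+2$. Each node either hears all others or is covered by the first claim. ∎

By induction on distance, a graph in $\mathcal D_\mu$ stays strongly connected after fewer than $\mu$ nodes are deleted. Hence the graphs in $\mathcal D_{2f+1}$ also meet the connectivity hypothesis that Yuan and Ishii (2021) use to obtain consensus from Scheme 2.

### 2.2 Update Rule and Threat Model

Fix $f\ge1$. The nodes of a set $A\subsetneq V$ are malicious, and the others are normal. The set $A$ is *$f$-total* if $|A|\le f$. It is *$f$-local* if $|N_i\cap A|\le f$ for every normal node $i$. Every $f$-total set is $f$-local.

Time is synchronous. At step $k$, node $i$ broadcasts one real value $x_i[k]$, which is arbitrary if $i\in A$. A missing message is read as $0$.

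Under W-MSR, a normal node discards the $f$ largest received values above its own, or all of them if there are fewer. It does the same with the $f$ smallest values below its own. Its next state is a convex combination of its own value and the remaining ones, with all weights at least a fixed $\alpha\in(0,1)$.

We say that W-MSR *succeeds against $A$* if, for all initial states and all attacks, the normal states stay in the convex hull of the normal initial states and converge to a common limit. This safety requirement is stronger than that of Yuan and Ishii (2021), whose interval may also include initial values of malicious nodes.

**Definition 4.** A *deadlock* for $A$ is a pair of disjoint sets $S_1,S_2$ such that, for $j=1,2$, the set $C_j=S_j\setminus A$ is nonempty and each of its nodes has at most $f$ in-neighbors outside $S_j$.

**Lemma 5.** W-MSR succeeds against an $f$-local set $A$ if and only if there is no deadlock for $A$.

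This is the argument of LeBlanc et al. (2013) with $A$ held fixed, and we include it in Appendix A. The absence of deadlocks for all $f$-total sets is the same as $(f+1,f+1)$-robustness.

### 2.3 A Counting Lemma

The following lemma shows that a set which listens little to the outside must still hear each outside node many times.

**Lemma 6.** Let $G$ have $H(\mu)$, and let $\emptyset\ne C\subseteq S\subseteq V$. Suppose that each node of $C$ has at most $q$ in-neighbors outside $S$ and at most $a$ in $S\setminus C$, where $\mu>q+a$.

(a) If $u\in C$ and $2\le d(z,u)<\infty$, then $u$ has at least $\mu-q-a$ in-neighbors $w\in C$ with $d(z,w)=d(z,u)-1$.

(b) If $G$ is strongly connected, then either $n-|S|\le q$ or
$$q|C|\ge(\mu-q-a)(n-|S|).$$

**Proof:** Part (a) follows from Lemma 3, since $u$ has at most $q+a$ in-neighbors outside $C$.

For (b), take $z\notin S$. If some node of $C$ does not hear $z$, repeated use of (a) gives $u\in C$ with $d(z,u)=2$. One more use gives $\mu-q-a$ nodes of $C$ that hear $z$. Thus every $z\notin S$ sends at least $\min\{|C|,\mu-q-a\}$ edges into $C$. There are at most $q|C|$ such edges in all, and the claim follows. ∎

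## 3 Undirected Networks

In undirected networks, the threshold for majority voting is also the threshold for W-MSR.

**Theorem 7.** Under either the $f$-total or the $f$-local model, W-MSR succeeds on every graph in $\mathcal U_\mu$ if and only if $\mu\ge2f+1$. In particular, every graph in $\mathcal U_{2f+1}$ is $(f+1,f+1)$-robust.

**Proof:** *Necessity:* Delete a perfect matching from the complete graph on $2f+2$ nodes. The result lies in $\mathcal U_{2f}$. Put one end of each deleted edge in $S_1$ and the other in $S_2$. This is a deadlock for $A=\emptyset$.

*Sufficiency:* Let $G\in\mathcal U_{2f+1}$, let $A$ be $f$-local, and suppose that $(S_1,S_2)$ is a deadlock. Remove from $S_j$ each malicious node with no neighbor in $C_j$. The pair remains a deadlock. Write
$$X_j=S_j\cap A,\qquad c_j=|C_j|,\qquad m_j=|X_j|.$$

*Step 1: every node of $C_1$ is adjacent to every node of $C_2$.* A common neighbor of $u\in C_1$ and $z\in C_2$ lies outside $S_1$ or outside $S_2$. There are therefore at most $2f$ common neighbors, so $d(z,u)\ne2$. By Lemma 6(a) with $q=a=f$, a pair at a larger distance would give a pair at distance two.

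*Step 2: counting non-edges.* Put $\ell=f-c_2$, which is nonnegative by Step 1. For $u\in C_1$ and $y\in X_2$, let
$$a(u)=|N_u\cap X_1|,\qquad b(u)=|N_u\cap X_2|,\qquad t(y)=|N_y\cap C_1|.$$
Since $A$ is $f$-local, $a(u)+b(u)\le f$. By Step 1, $b(u)\le\ell$.

A node of $C_2$ has degree at least $2f+1$ and at most $(c_2-1)+m_2+f$. Hence
$$m_2>\ell. \tag{1}$$
In particular, every $u\in C_1$ has a non-neighbor in $X_2$.

A nonadjacent pair $(u,y)\in C_1\times X_2$ is at distance two, through a neighbor of $y$ in $C_2$. It has at most $f$ common neighbors outside $S_1$, at most $a(u)$ in $X_1$, and at most $t(y)$ in $C_1$. Therefore
$$t(y)\ge f+1-a(u)>\max\{b(u),\,f-m_1\}. \tag{2}$$

We now use the weighted count from the Motzkin–Conway proof of the de Bruijn–Erdős theorem (see Aigner and Ziegler, 2018). Summing over all nonadjacent pairs in $C_1\times X_2$ gives
$$\sum\frac1{c_1(m_2-b(u))}=1\ge\sum\frac1{m_2(c_1-t(y))}.$$
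So some such pair satisfies $c_1(m_2-b(u))\le m_2(c_1-t(y))$, that is, $m_2t(y)\le c_1b(u)$. Together with (2) and $b(u)\le\ell$, this yields
$$m_2<c_1,\qquad m_2(f-m_1)<c_1\ell. \tag{3}$$
Exchanging the two sides gives $m_1<c_2$ as well.

*Step 3: the contradiction.* We may label the sides so that $|S_1|\le|S_2|$. By (1) and $m_1<c_2$, both $m_2$ and $f-m_1$ exceed $\ell$. Expanding $(m_2-\ell)(f-m_1-\ell)>0$ gives
$$m_2(f-m_1)>\ell\,(m_2+c_2-m_1)\ge\ell c_1,$$
which contradicts (3). ∎

The $f$-local part does not follow from the usual sufficient condition of $(2f+1)$-robustness. The complete graph on $2f+4$ nodes minus a perfect matching lies in $\mathcal U_{2f+1}$, but it is not even $(f+2)$-robust.

The two-hop condition also replaces $n$ by $D+2f$ in the usual contraction estimate, where $D$ is the diameter. The proof is in Appendix B.

**Proposition 8.** Let $G\in\mathcal U_{2f+1}$ have diameter $D$, let $A$ be $f$-local, and put $\tau=D+2f$. The difference $R[k]$ between the largest and smallest normal states satisfies
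$$R[k+\tau]\le(1-\alpha^\tau/2)\,R[k].$$

## 4 Directed Networks

Step 1 above fails in a digraph, because a node that hears few members of a set may be heard by many of them. This asymmetry raises the thresholds.

### 4.1 The Exact Threshold for Robustness

**Theorem 9.** Let $r\ge2$ and $s\ge1$. Put $q=r-1$, $p=s-1$, and
$$\theta=q+\frac p2+\sqrt{q^2+\frac{p^2}4}.$$
Every digraph in $\mathcal D_\mu$ is $(r,s)$-robust if and only if $\mu\ge\max\{2q+1,\theta\}$.

**Proof:** The number $\theta$ is the larger root of $(\theta-q)(\theta-q-p)=q^2$, and $\theta>q+p$. It equals $2q$ if $p=0$ and exceeds $2q$ otherwise.

*Necessity:* The classes $\mathcal D_\mu$ decrease with $\mu$, so it suffices to treat the largest integer $\mu$ below the bound. For $p=0$, use the complete graph on $2q+2$ nodes minus a perfect matching.

For $p\ge1$, let $\mu=\lceil\theta\rceil-1$ and $t=\mu-q-p$. Then $t\ge0$ and $t(t+p)<q^2$. Take disjoint sets $X,C_1,C_2$ with
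$$|X|=p,\qquad |C_1|=qN-p,\qquad |C_2|=(t+p)N,$$
and put $S_1=X\cup C_1$. Choose $N$ so large that $|C_1|,|C_2|>q$ and $(q^2-t(t+p))N\ge pq$. Then
$$q|C_1|\ge t|C_2|,\qquad q|C_2|=(t+p)|S_1|. \tag{4}$$
Define the edges as follows.

- Each node of $X$ hears all other nodes.
- Each node of $C_1$ hears the rest of $S_1$ and $q$ nodes of $C_2$.
- Each node of $C_2$ hears the rest of $C_2$ and $q$ nodes of $S_1$.

Assign the sets of $q$ nodes *cyclically*: arrange the senders in a circle, and give successive receivers successive blocks of $q$ senders. By (4), each node of $C_2$ is heard by at least $t$ nodes of $C_1$, and each node of $S_1$ by $t+p$ nodes of $C_2$.

There are two kinds of missing edges $(h,i)$.

- If $h\in C_2$ and $i\in C_1$, two-hop paths run through $X$, through the nodes of $C_1$ that hear $h$, and through $N_i\cap C_2$. There are at least $p+t+q=\mu$ of them.
- If $h\in S_1$ and $i\in C_2$, they run through the nodes of $C_2$ that hear $h$ and through $N_i\cap S_1$. There are $(t+p)+q=\mu$ of them.

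Thus the digraph lies in $\mathcal D_\mu$. For the pair $(S_1,C_2)$, only the $p<s$ nodes of $X$ have $r$ in-neighbors outside their own set. The digraph is therefore not $(r,s)$-robust.

*Sufficiency:* Suppose that $S_1,S_2$ violate Definition 2. Let $C_j=S_j\setminus\mathcal X^r_{S_j}$ and $a_j=|\mathcal X^r_{S_j}|$. Then $C_j\ne\emptyset$ and $a_1+a_2\le p$.

If $n-|S_1|\le q$, a node of $C_2$ would have in-degree at most $2q-1$, contrary to Lemma 3. The same applies with the sides exchanged. Lemma 6(b) therefore gives
$$q|C_1|\ge(\mu-q-a_1)|S_2|,\qquad q|C_2|\ge(\mu-q-a_2)|S_1|. \tag{5}$$
Put $\Pi=(\mu-q-a_1)(\mu-q-a_2)$. Multiplying the two inequalities shows that $\Pi\le q^2$, with strict inequality if $a_1+a_2>0$.

If $a_1=a_2=0$, then $\Pi\ge(q+1)^2$, a contradiction. Otherwise the contradiction is
$$\Pi\ge(\mu-q)(\mu-q-a_1-a_2)\ge(\mu-q)(\mu-q-p)\ge q^2.\qquad∎$$

Taking $r=s=f+1$ gives the following.

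**Corollary 10.** Under the $f$-total model, W-MSR succeeds on every digraph in $\mathcal D_\mu$ if and only if
$$\mu\ge\left\lceil\frac{3+\sqrt5}{2}\,f\right\rceil.$$

This number equals $2f+1$ for $f=1$ and exceeds it for every $f\ge2$.

### 4.2 The $f$-local Model

Under the $f$-local model, each side of a deadlock can contain $f$ attackers of its own. The extremal network needs more care, since no normal node may hear both groups in full.

**Theorem 11.** Under the $f$-local model, W-MSR succeeds on every digraph in $\mathcal D_\mu$ if and only if $\mu\ge3f$.

**Proof:** *Necessity:* We construct a deadlock in a member of $\mathcal D_{3f-1}$. Put $N=8f^2$ and take disjoint sets with
$$|X_1|=|X_2|=f,\qquad |U|=3f,\qquad |B|=N-4f,\qquad |C_2|=N.$$
Let $S_1=X_1\cup U\cup B$, $S_2=X_2\cup C_2$, and $A=X_1\cup X_2$. Fix $W\subset B$ of size $3f$, $Q\subset C_2$ of size $f$, and $y_0\in X_2$.

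Arrange the $N$ nodes of $S_1$ in a circle so that every *window* of $f$ consecutive nodes contains at most one node of $X_1\cup U$. This is possible because $N\ge4f^2$. Assign the $N$ windows bijectively to the nodes of $C_2$. The in-neighbors are as follows, with loops omitted.

| Node in | Hears |
|---|---|
| $X_1$ | all nodes |
| $W\cup X_2$ | $S_1\cup Q$ |
| $B\setminus W$ | $S_1$ and $f$ nodes of $C_2$, assigned cyclically |
| $U$ | $W\cup X_2$ |
| $C_2$ | $S_2$ and its window, omitting $y_0$ if the window meets $X_1$ |

Every normal node hears exactly $f$ malicious nodes, and exactly $f$ nodes outside its own set $S_j$. Thus $A$ is $f$-local and $(S_1,S_2)$ is a deadlock.

The digraph is incomplete. It is strongly connected because the nodes of $X_1$ hear everyone, the nodes of $X_2$ hear $X_1$, and every normal node hears a node of $A$.

Each node of $S_1$ is heard by $f$ nodes of $C_2$. Since $f(N-7f)\ge(f-1)N$, each node of $C_2$ is heard by at least $f-1$ nodes of $B$. We now list middle nodes for every pair with $d(h,i)=2$.

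1. *$i\in U$.* Then $h\in(S_1\cup Q)\setminus W$, and all $3f$ nodes of $W$ serve.
2. *$i\in B\cup X_2$ and $h\in X_2$.* All $3f$ nodes of $U$ serve.
3. *$i\in B\cup X_2$ and $h\in C_2$.* Use $X_1$, the nodes of $B$ that hear $h$, and $N_i\cap C_2$. These number at least $f+(f-1)+f$.
4. *$i\in C_2$ and $h=y_0$.* Use the $N-f^2\ge3f$ nodes of $C_2$ whose windows miss $X_1$.
5. *$i\in C_2$ and $h\in S_1$.* Use the $f$ nodes of $C_2$ that hear $h$, together with $N_i\cap(X_1\cup X_2\cup B)$. Every node of the latter set hears $h$. By the choice of windows, that set has at least $2f-1$ nodes.

These cases are exhaustive, since the nodes of $X_1$ hear everyone and those of $B\cup X_2$ hear $S_1$. Hence $H(3f-1)$ holds.

*Sufficiency:* Let $G\in\mathcal D_{3f}$ have a deadlock for an $f$-local set. As in Theorem 9, the in-degree bound excludes $n-|S_j|\le f$. Lemma 6(b) with $\mu=3f$ and $q=a=f$ gives $|C_1|\ge|S_2|$ and $|C_2|\ge|S_1|$. Hence $S_j=C_j$ for both $j$.

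The lemma now applies with $a=0$. It gives $|C_1|\ge2|C_2|$ and $|C_2|\ge2|C_1|$, which is impossible. ∎

## 5 MSR with Two-hop Communication

### 5.1 Graph Structure for Two-hop MSR

Scheme 2 relays values, whereas W-MSR does not. To separate the benefit of relaying from that of detection, we consider the multi-hop algorithm MW-MSR of Yuan and Ishii (2022).

Given $F,S\subseteq V$, let $Z_S$ be the set of nodes $u\in S$ that are the ends of $f+1$ paths of at most two hops which start outside $S$, share only $u$, and have no middle node in $F$. The graph is *$(f+1,f+1)$-robust with two hops* if, for every $F$ with $|F|\le f$ and all disjoint nonempty $S_1,S_2$,
$$Z_{S_1}=S_1,\qquad Z_{S_2}=S_2,\qquad\text{or}\qquad |Z_{S_1}|+|Z_{S_2}|\ge f+1.$$
Yuan and Ishii (2022) prove that this is necessary and sufficient for synchronous MW-MSR with two-hop relays to achieve resilient consensus under the $f$-total malicious model.

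**Theorem 12.** Let $G$ have $H(2f+1)$ and at least one root. Then $G$ is $(f+1,f+1)$-robust with two hops if and only if it has at least $2f+1$ roots. In particular, every digraph in $\mathcal D_{2f+1}$ has this property.

**Proof:** Let $K$ be the set of roots. Every in-neighbor of a root is a root.

*Necessity:* If $2\le|K|\le2f$, split $K$ into nonempty sets $S_1,S_2$ of size at most $f$. If $|K|=1$, take $S_1=K$ and $S_2=V\setminus K$. In both cases, at most $f$ nodes outside $S_j$ can reach $S_j$. Hence $Z_{S_1}=Z_{S_2}=\emptyset$.

*Sufficiency:* Fix $F$ with $|F|\le f$. Let $S$ satisfy $|Z_S|\le f$ and $C:=S\setminus Z_S\ne\emptyset$. We show that $S$ contains more than half of $K$. No two such sets can then be disjoint, which proves the claim. Write $B(u)=\{v:d(v,u)\le2\}$.

*Step 1: $|B(u)\setminus S|\le f$ for all $u\in C$.* Otherwise choose $f+1$ nodes in $B(u)\setminus S$, and suppose that $m$ of them are in-neighbors of $u$. Each of the other $f+1-m$ nodes has at least $2f+1-f-m$ two-hop paths to $u$ whose middle nodes avoid $F$ and those $m$ nodes. Choosing distinct middle nodes greedily shows that $u\in Z_S$, a contradiction.

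It follows that $|B(u)\setminus C|\le2f$ for $u\in C$, and that Lemma 6(a) applies with $q=a=f$.

*Step 2: $C'=C\cap K$ is nonempty.* Take $z\in K$, and suppose that $z\notin C$. By Lemma 6(a), some $u\in C$ hears $z$. The node $z$ either hears all other roots or is covered by Lemma 3, so $|N_z|\ge2f$. Thus $N_z\cup\{z\}\subseteq B(u)\cap K$ has at least $2f+1$ nodes, and one of them lies in $C$.

*Step 3: counting.* Let $z\in K\setminus S$, and suppose that some node of $C'$ is at distance more than two from $z$. Lemma 6(a) gives $u\in C'$ with $d(z,u)=3$. By Lemma 3, $u$ has $2f+1$ in-neighbors at distance two from $z$, and any one of these has $2f+1$ in-neighbors at distance one from $z$. These $4f+2$ nodes lie in $B(u)\subseteq K$, so at least $2f+2$ of them lie in $C'$.

Hence every $z\in K\setminus S$ reaches at least $\min\{|C'|,2f+2\}$ nodes of $C'$ within two hops. By Step 1,
$$f|C'|\ge|K\setminus S|\cdot\min\{|C'|,2f+2\}.$$
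So $|K\setminus S|\le f$ or $|K\setminus S|<|C'|$. In either case, $|K\setminus S|<|K|/2$. ∎

### 5.2 Discussion

These theorems compare the networks on which consensus is guaranteed. Scheme 2 also identifies the attackers, which MSR does not do. Its weaker safety requirement lets it work on complete graphs with $f+2\le n\le2f$, and nodes that hear the whole network can tolerate more attackers than the $f$-local bound allows. Our results do not affect those advantages.

The theorems also give polynomial-time certificates of robustness. For incomplete undirected graphs, the known condition that all degrees be at least $\lfloor n/2\rfloor+r-1$ implies membership in $\mathcal U_{2r-1}$. Theorem 9 with $s=1$ therefore recovers the $r$-robustness that this condition provides, without requiring degrees to grow with $n$.

For instance, the layered networks of Yuan and Ishii (2021) have degree at most $4f+2$, and their algebraic connectivity tends to zero as layers are added. The degree and spectral tests then certify nothing beyond connectivity, while Theorem 7 certifies $(f+1,f+1)$-robustness.

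## 6 Examples

### 6.1 A Smallest Separating Network for $f=2$

Take complete digraphs on $\{1,\dots,8\}$ and $\{9,\dots,20\}$, and add the following edges.

- Nodes $1$ and $2$ hear everyone.
- Nodes $3,\dots,8$ hear the pairs $\{9,10\},\dots,\{19,20\}$, respectively.
- The four consecutive triples of $\{9,\dots,20\}$ hear $\{1,2\}$, $\{3,4\}$, $\{5,6\}$, and $\{7,8\}$, respectively.

The count in the proof of Theorem 9, with $q=p=2$ and $t=1$, shows that this network lies in $\mathcal D_5$. It therefore meets the conditions of Scheme 2 for $f=2$. Now start the first group at $1$ and the second at $0$, and let the malicious nodes $1$ and $2$ keep sending $1$. No state ever changes under W-MSR.

No smaller member of $\mathcal D_5$ fails under the $2$-total model. With $\mu=5$ and $q=p=2$, the inequalities (5) force $(a_1,a_2)=(2,0)$ up to symmetry. They then read $2|C_1|\ge|C_2|$ and $2|C_2|\ge3(|C_1|+2)$. Hence $|C_1|\ge6$, $|C_2|\ge12$, and $n\ge20$.

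### 6.2 Networks That Are Not Strongly Connected

Take complete digraphs $K$ and $L$ on $\mu$ and $\mu^2$ nodes. Let each node of $L$ hear one node of $K$, with each node of $K$ heard $\mu$ times. This rooted network has $H(\mu)$, but the pair $(K,L)$ shows that it is not $2$-robust. Thus the thresholds of Section 4 need strong connectivity. Theorem 12 still applies to this network when $\mu\ge2f+1$.

### 6.3 Networks for Detection with a Trusted Verifier

Scheme 1 of Yuan and Ishii (2021) uses a trusted verifier. It requires an $(f+1)$-connected undirected graph in which every edge lies in at least $f-1$ triangles. This condition does not force robustness.

To see this, split each of two disjoint cliques on $(f+1)^2$ nodes into $f+1$ equal blocks. Add $f+1$ nodes, and join the $j$th of them to the $j$th block of both cliques. The graph is $(f+1)$-connected, and each edge lies in at least $f$ triangles. The two cliques show that it is not $2$-robust.

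## 7 Conclusions

For incomplete strongly connected networks, we have determined how many two-hop paths force W-MSR to tolerate malicious nodes. In the undirected case, the condition for fully distributed detection already suffices. In the directed case, the thresholds are $\lceil(3+\sqrt5)f/2\rceil$ under the $f$-total model and $3f$ under the $f$-local model. Under the $f$-total model, two-hop relaying closes the gap without detection.

Two questions remain for future work: the corresponding thresholds under asynchronous updates, and how the convergence times of detection and MSR compare on networks that support both.

## Appendix A: Proof of Lemma 5

A normal node receives at most $f$ values above the largest normal state, and it discards all of them. The same holds below the smallest normal state. Hence the interval spanned by the normal states never grows.

*Necessity:* Given a deadlock, start $S_1$ at $1$ and all other nodes at $0$, and let the malicious nodes keep their values. By induction, each node of $C_1\cup C_2$ receives at most $f$ values different from its own and discards them. Thus $C_1$ stays at $1$ and $C_2$ stays at $0$.

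*Sufficiency:* Fix $k$. Let $\overline x$ and $\underline x$ be the extreme normal states at time $k$, and assume $R=\overline x-\underline x>0$. Put $\varepsilon_t=\alpha^tR/2$ and define the disjoint sets
$$S_1(t)=\{i\in V:x_i[k+t]>\overline x-\varepsilon_t\},\qquad S_2(t)=\{i\in V:x_i[k+t]<\underline x+\varepsilon_t\}.$$
Let $C_j(t)=S_j(t)\setminus A$.

A normal node that uses a value at most $\overline x-\varepsilon_t$ moves to a state at most $\overline x-\varepsilon_{t+1}$. This happens if the node lies outside $S_1(t)$, or if it has $f+1$ in-neighbors outside $S_1(t)$. The same reasoning applies to $S_2(t)$. Therefore
$$C_j(t+1)\subseteq\{i\in C_j(t):|N_i\setminus S_j(t)|\le f\}. \tag{6}$$

Since there is no deadlock, $|C_1(t)|+|C_2(t)|$ strictly decreases while both sets are nonempty. Once one of them is empty, the normal states span at most $(1-\alpha^t/2)R$. This occurs by $t=n$, and repeating the argument proves convergence. ∎

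## Appendix B: Proof of Proposition 8

Use the sets of Appendix A. Let $u\in C_1(t+1)$ and $z\in C_2(t+1)$. By (6), they have at most $2f$ common neighbors, so $d(z,u)\ne2$.

If $d(z,u)\ge3$, Lemma 3 gives $2f+1$ neighbors of $u$ that are one step closer to $z$. At most $f$ of them lie outside $S_1(t)$, and at most $f$ are malicious. So one lies in $C_1(t)$, while $z\in C_2(t)$. By induction on $t$, no pair in $C_1(t)\times C_2(t)$ has distance between $2$ and $t+1$.

Thus every node of $C_1(D-1)$ is adjacent to every node of $C_2(D-1)$. If both $C_1(D)$ and $C_2(D)$ are nonempty, (6) then shows that each has at most $f$ nodes. By Theorem 7 there is no deadlock, so one of the two sets is empty by time $D+2f$. The bound follows as in Appendix A. ∎
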